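\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Oct}{\tilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rr}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Kernel-Based Average Reward Reinforcement Learning:\\ A Short Proof of the No-Regret Guarantee for KUCB-RL}
\author{Claude}
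\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KUCB-RL is an optimistic algorithm for average reward reinforcement learning that predicts expected values by kernel ridge regression. We give a short, self-contained proof of its regret bound, the main theorem of \citet{vo24}. The confidence interval comes from one supermartingale, verified by expanding a square. The regret bound then comes from one telescoping sum per window, stopped when a kernel determinant doubles. The proof needs no Mercer expansion, no imported self-normalized inequality, and no elliptical potential lemma for delayed updates. It covers every window size and regularization parameter, has explicit constants, and replaces the eigendecay condition on the state kernel by boundedness.
\end{abstract}

\section{Introduction}

In average reward reinforcement learning (RL), a learner follows a single trajectory of an unknown Markov Decision Process (MDP) and competes with the best long-run reward per step. When the state space is large, it has to generalize across states. Kernel ridge regression provides a nonlinear way of doing so, with closed-form predictions and uncertainty estimates.

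\citet{vo24} introduced the KUCB-RL algorithm for this setting. It plans optimistically over windows of $w$ steps and refreshes its data between windows. Their main result (their Theorem~3) states that, with probability at least $1-\delta$, the regret after $T$ steps is
\begin{equation}\label{eq:target}
\Oc\left(\frac Tw+\Big(w+\frac{w}{\sqrt\rho}\sqrt{\gamma(T;\rho)+\log\tfrac T\delta}\Big)
\sqrt{\rho T\gamma(T;\rho)+\rho^2w^2\gamma(T;\rho)\gamma(T/w;\rho)}\right),
\end{equation}
where $\rho$ is the regularization parameter and $\gamma$ is the maximum information gain. With suitable $w$ and $\rho$, this is sublinear even for kernels with polynomial eigendecay.

A proof of~\eqref{eq:target} faces two difficulties. The value functions used as regression targets are computed from the regression data, so the confidence interval must hold uniformly over them. In addition, the uncertainty estimates are up to $w$ steps out of date. In this work, we handle both by following the growth of the determinant $D_n=\det(I+K_n/\rho)$, where $K_n$ is the kernel matrix of the first $n$ observations.

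\subsection{Contributions}

Our contribution is a simpler proof of~\eqref{eq:target}, for the same algorithm and under no additional assumptions. In Theorem~\ref{the:conf}, we obtain a confidence interval for all value functions in a reproducing kernel Hilbert space (RKHS) at once, by a one-step calculation. In Theorem~\ref{the:main}, we deduce that
\[
\Rc(T)\le \frac Tw\spn(v^\star)+11\,\beta\sqrt{\rho T\gamma(T;\rho)},
\]
where $\beta$ is the width multiplier of the algorithm and $v^\star$ is the optimal bias function. Substituting the value of $\beta$ gives~\eqref{eq:target}, without the second summand under its last square root. The only concentration results we quote are the scalar inequalities of Hoeffding, Azuma and Ville. Table~\ref{tab} shows what each step replaces.

\begin{table}[ht]
\centering\small
\caption{The ingredients of the two proofs of~\eqref{eq:target}.}\label{tab}
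\smallskip
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.27\textwidth}@{}}
\toprule
\textbf{Step}&\textbf{\citet{vo24}}&\textbf{This work}\\
\midrule
Confidence&Mercer expansion of the value function; the self-normalized bound of \citet{whitehouse23} for each leading eigenfunction; a union bound; a tail estimate; a choice of truncation level&The recursion~\eqref{eq:rec} and Hoeffding's lemma\\
\addlinespace
Optimism&Optimal and on-policy finite horizon value functions; Lemma~13 of \citet{wei21}&Direct comparison~\eqref{eq:opt} with $v^\star$\\
\addlinespace
Delay&The potential lemma of \citet{srinivas10}, on the trajectory and on $w$ subsequences; the variance ratio bound of \citet{calandriello22}&A stopping time and $\det(I+A)\ge1+\tr A$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}

The proof of \citet{vo24} is the only earlier proof of~\eqref{eq:target} that we know of. Their use of finite windows follows the treatment of linear MDPs by \citet{wei21}. Our optimism step merges the span estimate of the latter work with the usual optimism induction.

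The closest confidence bound is that of \citet{co23}. They treat the centered feature of the next state as Hilbert-valued noise and track a squared Hilbert--Schmidt error one step at a time, as \citet{dani08} did for scalar noise. We take this viewpoint from them. Their squared radius contains the \emph{product} of $\log D_n$ and a factor of order $\log(n/\delta)$, whereas~\eqref{eq:target} requires the \emph{sum}. We obtain the sum by keeping a negative square in the recursion, which pays for the martingale term. This cancellation is known from online-to-confidence-set conversions \citep{abbasi12}. In the same spirit, \citet{chen26} derive self-normalized bounds for scalar noise from online regression.

For scalar noise, our supermartingale has the form produced by the method of mixtures \citep{abbasi11,whitehouse23}. \citet{martinez25} construct a different one from an inequality of Pinelis. \citet{oliveira26} treats general Hilbert-valued increments with trace-class covariance proxies, using finite-rank approximation and Fredholm determinants. Our noise is bounded in norm, and this makes these tools unnecessary.

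Determinant doubling appears in the rarely switching algorithm of \citet{abbasi11}, and \citet{wang21} count the batches in which a determinant grows quickly. Cutting off the analysis of an episode at such a moment is a device from horizon-free RL \citep{zhang21,zhou22}. We apply it to the windows of KUCB-RL and bound the outdated variances directly by a determinant ratio, so they never have to be compared with up-to-date ones.

\section{Problem Formulation}\label{sec:PF}

We recall the setting of \citet{vo24}, keeping their numbering of the assumptions, and record the elementary facts that we use.

\subsection{Infinite Horizon Average Reward MDP}

The MDP has state space $\Sc$, finite action set $\Ac$, known reward $r:\Zc\to[0,1]$ on $\Zc=\Sc\times\Ac$, and unknown transition law $P$. The first state $s_1$ is arbitrary. At step $t$, the learner chooses $a_t$, earns $r(z_t)$ with $z_t=(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot|z_t)$. We write $[Pv](z)=\E_{s'\sim P(\cdot|z)}[v(s')]$. All functions are taken to be measurable.

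\begin{assumption}[Bellman optimality equation]\label{a:bell}
For some $J^\star\in\Rr$ and some bounded $v^\star:\Sc\to\Rr$,
\[
J^\star+v^\star(s)=\max_{a\in\Ac}\big\{r(s,a)+[Pv^\star](s,a)\big\}\qquad\text{for all }s\in\Sc.
\]
\end{assumption}

The regret is $\Rc(T)=\sum_{t=1}^T(J^\star-r(z_t))$. Let $\spn(v^\star)=\sup v^\star-\inf v^\star$. Adding a constant to $v^\star$, we normalize $\sup v^\star=0$. The right side of the Bellman equation is then at most $1$, and taking the supremum over $s$ shows that $J^\star\le1$.

\subsection{Kernel-Based Prediction}

Let $k$ and $k'$ be positive definite kernels on $\Zc$ and $\Sc$. Their RKHSs $\Hc_k$ and $\Hc_{k'}$ are separable, as is the case for Mercer kernels. Set $\phi(z)=k(z,\cdot)$, $\phi_t=\phi(z_t)$ and $\psi(s)=k'(s,\cdot)$. We use matrix notation in these spaces: $\top$ is the adjoint, $x^\top y$ is the inner product, and $xy^\top$ is a rank-one operator. In particular, $f(z)=\phi(z)^\top f$ for $f\in\Hc_k$.

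Given transitions $(z_t,s'_t)_{t\le n}$, let $K_n=[k(z_i,z_j)]_{i,j\le n}$, $k_n(z)=[k(z,z_t)]_{t\le n}$ and $\Sigma_n=\rho I+\sum_{t\le n}\phi_t\phi_t^\top$, where $\rho>0$. The kernel ridge predictor of $Pv$ and its uncertainty estimate are
\begin{align}
[\hat P_nv](z)&=k_n(z)^\top(K_n+\rho I)^{-1}[v(s'_t)]_{t\le n}=\phi(z)^\top\Sigma_n^{-1}\sum_{t\le n}\phi_tv(s'_t),\label{eq:pred}\\
\sigma_n^2(z)&=k(z,z)-k_n(z)^\top(K_n+\rho I)^{-1}k_n(z)=\rho\,\phi(z)^\top\Sigma_n^{-1}\phi(z).\label{eq:var}
\end{align}
The second form of each follows from $\Phi^\top(\Phi\Phi^\top+\rho I)^{-1}=(\Phi^\top\Phi+\rho I)^{-1}\Phi^\top$, where $\Phi:\Hc_k\to\Rr^n$ has rows $\phi_t^\top$.

\subsection{Kernel-Based Modelling in RL}

Here $P(s'|z)$ denotes the transition density with respect to a measure $\mu$ of finite mass $L=\mu(\Sc)$. In \citet{vo24}, the domain is a compact Euclidean set with Lebesgue measure, and its volume is absorbed in the $\Oc$ notation.

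\begin{assumption}\label{a:P}
For each $s'\in\Sc$, the function $P(s'|\cdot)$ lies in the unit ball of $\Hc_k$.
\end{assumption}

For bounded $v$, we have $Pv=\int v(s')P(s'|\cdot)\,\mu(ds')$ as an integral in $\Hc_k$. As in \citet{yeh23}, the triangle inequality gives
\begin{equation}\label{eq:Pv}
\|Pv\|_{\Hc_k}\le L\sup_s|v(s)|.
\end{equation}

\subsection{Information Gain}

Let $D_n=\det(I+K_n/\rho)$, with $D_0=1$. The maximum information gain $\gamma(T;\rho)$ is the supremum of $\frac12\log D_T$ over $z_1,\dots,z_T\in\Zc$. We need one property of these determinants: for $0\le n\le m$,
\begin{equation}\label{eq:det}
\frac{D_m}{D_n}\ \ge\ 1+\frac1\rho\sum_{t=n+1}^m\sigma_n^2(z_t),\qquad\text{with equality if }m=n+1.
\end{equation}
To see this, work in the finite-dimensional span of $\phi_1,\dots,\phi_m$. There, $D_j=\det(\Sigma_j/\rho)$ for $j\le m$, because $\det(I+\Phi\Phi^\top/\rho)=\det(I+\Phi^\top\Phi/\rho)$. Hence $D_m/D_n=\det(I+A)$ with $A=\sum_{t=n+1}^m\Sigma_n^{-1/2}\phi_t\phi_t^\top\Sigma_n^{-1/2}$. The eigenvalues of $A$ are nonnegative, so $\det(I+A)\ge1+\tr A$, with equality if $A$ has rank at most one. By~\eqref{eq:var}, this is~\eqref{eq:det}. In particular, $D_n$ is nondecreasing.

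\section{KUCB-RL Algorithm}\label{sec:alg}

The algorithm takes $\rho>0$, a window size $w\in\mathbb N$, and a width multiplier $\beta>0$. For $n=0,w,2w,\dots$, \emph{window $n$} consists of the steps $n+1,\dots,n+w$. At its start, the learner has seen the transitions $(z_t,s'_t)_{t\le n}$, where $s'_t=s_{t+1}$. It sets $v^n_{n+w+1}=0$ and computes, for $t=n+w,\dots,n+1$,
\begin{equation}\label{eq:alg}
q^n_t=\Pi_{[0,w]}\big(r+\hat P_nv^n_{t+1}+\beta\sigma_n\big),\qquad v^n_t(s)=\max_{a\in\Ac}q^n_t(s,a),
\end{equation}
where $\Pi_{[0,w]}$ clips values to $[0,w]$. At step $t$ of the window, it plays $a_t\in\argmax_aq^n_t(s_t,a)$. We omit the superscript $n$ when the window is fixed.

\section{Regret Bounds for KUCB-RL}

We state the confidence interval first and the regret bound second. The full proofs are in Sections~\ref{appx:conf} and~\ref{appx:main}.

\subsection{Confidence Intervals for Kernel-Based RL}

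\begin{assumption}\label{a:k}
There is $\kappa>0$ with $k'(s,s)\le\kappa^2$ for all $s\in\Sc$.
\end{assumption}

This is weaker than the corresponding hypothesis of \citet{vo24}. There, the Mercer eigenfunctions of $k'$ are bounded by $\psi_{\max}$, and the eigenvalues have sum at most $C_1$ and polynomially decaying tails. The first two conditions already give $\kappa^2=C_1\psi_{\max}^2$.

\begin{theorem}[Confidence bound]\label{the:conf}
Let Assumption~\ref{a:k} hold, and let $\rho>0$ and $\delta\in(0,1)$. Let $(\Fc_t)_{t\ge0}$ be a filtration such that $z_t$ is $\Fc_{t-1}$-measurable, $s'_t$ is $\Fc_t$-measurable, and $s'_t$ has law $P(\cdot|z_t)$ given $\Fc_{t-1}$. With probability at least $1-\delta$, simultaneously for all $n\ge0$, all $z\in\Zc$, and all $v\in\Hc_{k'}$ with $Pv\in\Hc_k$,
\[
\big|[\hat P_nv](z)-[Pv](z)\big|\le\Big(\|Pv\|_{\Hc_k}+\frac{2\kappa\|v\|_{\Hc_{k'}}}{\sqrt\rho}\sqrt{\log D_n+2\log\tfrac1\delta}\Big)\,\sigma_n(z).
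\]
\end{theorem}

The regression noise for a target $v$ is the inner product of $v$ with a bounded random vector that does not depend on $v$. The proof controls these vectors, so uniformity over $v$ is automatic.

\subsection{Regret Analysis of KUCB-RL}

Let $\Vc$ be the class of functions
\[
s\mapsto\min\Big\{w,\ \max_{a\in\Ac}\Big\{r(s,a)+\phi(s,a)^\top\theta+b\sqrt{\phi(s,a)^\top\Sigma^{-1}\phi(s,a)}\Big\}\Big\},
\]
with $\theta\in\Hc_k$, $b>0$ and $\Sigma\succeq\rho I$.

\begin{assumption}[Optimistic closure]\label{a:clos}
Every $v\in\Vc$ lies in $\Hc_{k'}$ and has $\|v\|_{\Hc_{k'}}\le C_v$, where $C_v=\Oc(w)$.
\end{assumption}

Under this assumption, $c_0=\max\{1,\,L,\,3\kappa C_v/w\}$ is $\Oc(1)$.

\begin{theorem}\label{the:main}
Let Assumptions~\ref{a:bell}--\ref{a:clos} hold, and let $T,w\in\mathbb N$, $\rho>0$ and $\delta\in(0,1)$. If KUCB-RL is run with any fixed
\begin{equation}\label{eq:beta}
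\beta\ge c_0\Big(w+\frac w{\sqrt\rho}\sqrt{\gamma(T;\rho)+\log\tfrac2\delta}\Big),
\end{equation}
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Rc(T)\le\frac Tw\spn(v^\star)+11\,\beta\sqrt{\rho T\gamma(T;\rho)}.
\end{equation}
\end{theorem}

The regret analysis of \citet{vo24} takes $\beta=c\big(w+\frac w{\sqrt\rho}\sqrt{\gamma(T;\rho)+\log(T/\delta)}\big)$, leaving the constant $c$ unspecified. For $c\ge c_0$ and $T\ge2$, this choice satisfies~\eqref{eq:beta}. Substituting it into~\eqref{eq:main} proves their bound~\eqref{eq:target}.

To prove Theorem~\ref{the:main}, we follow each window only until $D_t$ exceeds twice its value at the start of the window. Before that moment,~\eqref{eq:det} controls the outdated variances. Abandoning the rest of the window costs at most $w$, and this happens at most $\log_2D_T$ times. The stopping belongs to the analysis only; the algorithm is unchanged.

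\begin{remark}
With the above $\beta$ and $\gamma=\gamma(T;\rho)$, the bound is $\Oct\big(T/w+w\sqrt{T\gamma(\rho+\gamma)}\big)$, where $\Oct$ hides logarithmic factors. The rates of \citet{vo24} follow. If $\gamma(T;1)=\Oct(d)$, as for a $d$-dimensional linear kernel, then $\rho=1$ and $w=\lceil T^{1/4}d^{-1/2}\rceil$ give $\Oct(d^{1/2}T^{3/4})$. If $\gamma(T;1)=\Oct(1)$, as for exponential eigendecay, the rate is $\Oct(T^{3/4})$. If $\gamma=\Oct((T/\rho)^{1/p})$ with $p>1$, as for $p$-polynomial eigendecay, then $\rho=T^{\frac1{p+1}}$ and $w=\lceil T^{\frac{p-1}{4p+4}}\rceil$ give $\Oct(T^{\frac{3p+5}{4p+4}})$.
\end{remark}

\section{Discussion and Limitations}

Both difficulties in the analysis of KUCB-RL are paid for by the growth of $\log D_n$. The equality case of~\eqref{eq:det} accounts for the accumulated noise, and the inequality accounts for the delay.

We do not claim a better rate. The summand that we remove from~\eqref{eq:target} dominates only when $\rho w^2\gamma(T/w;\rho)>T$, and then both bounds exceed $T$. We also retain optimistic closure, which is a strong assumption. The proof uses it only to bound the norms of the value functions that the algorithm actually computes.

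\newpage

\section{Proof of Theorem~\ref{the:conf}}\label{appx:conf}

We use two classical facts. \emph{Hoeffding's lemma}: if $\E Y=0$ and $|Y|\le b$, then $\E e^Y\le e^{b^2/2}$. \emph{Ville's inequality}: a nonnegative supermartingale that starts at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.

Let $B=2\kappa$ and $\xi_t=\psi(s'_t)-\E[\psi(s'_t)\mid\Fc_{t-1}]\in\Hc_{k'}$. Then $\E[\xi_t\mid\Fc_{t-1}]=0$ and $\|\xi_t\|\le B$. By the reproducing property,
\begin{equation}\label{eq:noise}
v(s'_t)=[Pv](z_t)+\xi_t^\top v\qquad\text{for all }v\in\Hc_{k'}.
\end{equation}
Define the finite-rank operator $S_n:\Hc_{k'}\to\Hc_k$ and the number $Q_n$ by
\[
S_n=\sum_{t\le n}\phi_t\xi_t^\top,\qquad Q_n=\tr\big(S_n^\top\Sigma_n^{-1}S_n\big).
\]

\paragraph{One step.}
Put $g_t=\Sigma_t^{-1}\phi_t$, $u_t=\phi_t^\top\Sigma_{t-1}^{-1}\phi_t$ and $y_t=S_{t-1}^\top g_t$. All three are $\Fc_{t-1}$-measurable. Since $\Sigma_t\Sigma_{t-1}^{-1}\phi_t=(1+u_t)\phi_t$, we have $\Sigma_{t-1}^{-1}\phi_t=(1+u_t)g_t$. Therefore
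\begin{gather*}
\Sigma_{t-1}^{-1}-\Sigma_t^{-1}=\Sigma_{t-1}^{-1}\phi_t\phi_t^\top\Sigma_t^{-1}=(1+u_t)g_tg_t^\top\succeq g_tg_t^\top,\\
\phi_t^\top g_t=\frac{u_t}{1+u_t}\le\log(1+u_t)=\log\frac{D_t}{D_{t-1}},
\end{gather*}
where the last step is the equality case of~\eqref{eq:det}. Expanding $S_t=S_{t-1}+\phi_t\xi_t^\top$ and applying these two bounds gives
\begin{align}
Q_t&=\tr\big(S_{t-1}^\top\Sigma_t^{-1}S_{t-1}\big)+2y_t^\top\xi_t+(\phi_t^\top g_t)\|\xi_t\|^2\nonumber\\
&\le Q_{t-1}-\|y_t\|^2+2y_t^\top\xi_t+B^2\log\frac{D_t}{D_{t-1}}.\label{eq:rec}
\end{align}

\paragraph{The supermartingale.}
Let $M_t=D_t^{-1/2}\exp(Q_t/(2B^2))$, so that $M_0=1$. Given $\Fc_{t-1}$, the variable $y_t^\top\xi_t/B^2$ is centered and at most $\|y_t\|/B$ in absolute value. By~\eqref{eq:rec} and Hoeffding's lemma,
\[
\E[M_t\mid\Fc_{t-1}]\le M_{t-1}\,e^{-\|y_t\|^2/(2B^2)}\,\E\big[e^{y_t^\top\xi_t/B^2}\mid\Fc_{t-1}\big]\le M_{t-1}.
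\]
Ville's inequality now shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:Q}
Q_n\le B^2\big(\log D_n+2\log\tfrac1\delta\big)\qquad\text{for all }n\ge0.
\end{equation}

\paragraph{The prediction error.}
Let $v\in\Hc_{k'}$ with $f=Pv\in\Hc_k$. By~\eqref{eq:noise}, $\sum_{t\le n}\phi_tv(s'_t)=(\Sigma_n-\rho I)f+S_nv$. Substituting into~\eqref{eq:pred}, we obtain
\[
\big|[\hat P_nv](z)-f(z)\big|=\big|\phi(z)^\top\Sigma_n^{-1}(S_nv-\rho f)\big|\le\frac{\sigma_n(z)}{\sqrt\rho}\Big(\sqrt{Q_n}\,\|v\|_{\Hc_{k'}}+\sqrt\rho\,\|f\|_{\Hc_k}\Big).
\]
The inequality is Cauchy--Schwarz, combined with $\|\Sigma_n^{-1/2}\phi(z)\|=\sigma_n(z)/\sqrt\rho$, $\|\Sigma_n^{-1/2}S_nv\|^2\le Q_n\|v\|^2$ and $\Sigma_n\succeq\rho I$. The event~\eqref{eq:Q} involves neither $v$ nor $z$, so the theorem follows.\qed

\section{Proof of Theorem~\ref{the:main}}\label{appx:main}

Write $\gamma=\gamma(T;\rho)$ and $\Fc_t=\sigma(z_1,\dots,z_{t+1})$. Let $\Ec$ be the event of Theorem~\ref{the:conf} with $\delta/2$ in place of $\delta$. By~\eqref{eq:Pv},~\eqref{eq:beta} and $\log D_n\le2\gamma$, on $\Ec$ we have
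\begin{equation}\label{eq:E}
|\hat P_nv-Pv|\le\beta\sigma_n\qquad\text{for all }n\le T\text{ and all }v:\Sc\to[0,w]\text{ with }\|v\|_{\Hc_{k'}}\le C_v.
\end{equation}
In the next two steps, we work on $\Ec$ and fix a window $n$ with $n+w\le T$.

\paragraph{Optimism.}
We show by backward induction on $t=n+w+1,\dots,n+1$ that
\begin{equation}\label{eq:opt}
\|v_t\|_{\Hc_{k'}}\le C_v\qquad\text{and}\qquad v_t\ge hJ^\star+v^\star,\quad\text{where }h=n+w+1-t.
\end{equation}
Both hold for $v_{n+w+1}=0$, since $v^\star\le0$. If they hold at $t+1$, then~\eqref{eq:E} gives
\begin{equation}\label{eq:sand}
0\le r+Pv_{t+1}\le r+\hat P_nv_{t+1}+\beta\sigma_n\le r+Pv_{t+1}+2\beta\sigma_n.
\end{equation}
Thus the clipping at $0$ in~\eqref{eq:alg} is inactive. By~\eqref{eq:pred} and~\eqref{eq:var}, $v_t\in\Vc$, and Assumption~\ref{a:clos} bounds its norm. Moreover,~\eqref{eq:sand}, the induction hypothesis and the Bellman equation give
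\[
v_t(s)\ge\min\Big\{w,\ (h-1)J^\star+\max_a\,[r+Pv^\star](s,a)\Big\}=\min\{w,\ hJ^\star+v^\star(s)\}.
\]
The last minimum equals $hJ^\star+v^\star(s)$, because $h\le w$, $J^\star\le1$ and $v^\star\le0$. This completes the induction. In particular, $v_{n+1}\ge wJ^\star-\spn(v^\star)$.

\paragraph{Regret in one window.}
Let $\Delta_n=\log_2(D_{n+w}/D_n)\ge0$, and let $\tau$ be the largest $t\in\{n,\dots,n+w\}$ with $D_t\le2D_n$. For each step $t$ of the window, define
\[
\eta_t=\mathbf 1\{D_t\le2D_n\}\,\big([Pv_{t+1}](z_t)-v_{t+1}(s_{t+1})\big).
\]
The indicator equals $1$ exactly when $t\le\tau$. For these steps, the greedy choice of $a_t$ and~\eqref{eq:sand} give
\[
v_t(s_t)=q_t(z_t)\le r(z_t)+v_{t+1}(s_{t+1})+2\beta\sigma_n(z_t)+\eta_t.
\]
We sum over $n<t\le\tau$. Using the lower bound on $v_{n+1}$, and $r\ge0$ for the remaining steps, we get
\begin{equation}\label{eq:win}
\sum_{t=n+1}^{n+w}\big(J^\star-r(z_t)\big)\le\spn(v^\star)+v_{\tau+1}(s_{\tau+1})+2\beta\sum_{t=n+1}^{\tau}\sigma_n(z_t)+\sum_{t=n+1}^{n+w}\eta_t.
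\end{equation}
The two middle terms are controlled by $\Delta_n$:
\begin{equation}\label{eq:two}
v_{\tau+1}(s_{\tau+1})\le w\Delta_n,\qquad\quad\sum_{t=n+1}^\tau\sigma_n^2(z_t)\le\rho\Big(\frac{D_\tau}{D_n}-1\Big)\le\rho\Delta_n.
\end{equation}
For the first bound, either $\tau=n+w$ and $v_{\tau+1}=0$, or $\tau<n+w$ and $\Delta_n>1$. The second follows from~\eqref{eq:det} and $x-1\le\log_2x$ on $[1,2]$.

\paragraph{Summing over windows.}
The variables $\eta_t$ are defined whether or not $\Ec$ occurs. For a step $t$ of window $n$, the quantities $D_n$, $D_t$ and $v^n_{t+1}$ are determined by $z_1,\dots,z_t$. Hence the $\eta_t$ of the complete windows are at most $T$ martingale differences for $(\Fc_t)$, with $|\eta_t|\le w$. For such a sequence, the \emph{Azuma--Hoeffding inequality} states that $\Pr[\sum_t\eta_t>x]\le e^{-x^2/(2Tw^2)}$ for $x>0$. So with probability at least $1-\delta$, both $\Ec$ and $\sum_t\eta_t\le w\sqrt{2T\log(2/\delta)}$ hold.

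There are at most $T/w$ complete windows, and over them $\sum_n\Delta_n\le\log_2D_T\le3\gamma$. The fewer than $w$ leftover steps have regret at most $1$ each. We add up~\eqref{eq:win}, apply Cauchy--Schwarz to the at most $T$ terms $\sigma_n(z_t)$, and use~\eqref{eq:two}:
\begin{equation}\label{eq:final}
\Rc(T)\le\frac Tw\spn(v^\star)+2\beta\sqrt{3\rho T\gamma}+3w\gamma+w\sqrt{2T\log(2/\delta)}+w.
\end{equation}

It remains to collect terms. Let $X=\beta\sqrt{\rho T\gamma}$. By~\eqref{eq:beta}, $X\ge w\sqrt{T\gamma(\gamma+\log(2/\delta))}$. If $\gamma\ge\frac12$, the last four terms of~\eqref{eq:final} are at most $2\sqrt3X$, $3X$, $2X$ and $2X$. Their sum is at most $11X$, which proves~\eqref{eq:main}.

If $\gamma<\frac12$, then~\eqref{eq:main} follows from the trivial bound $\Rc(T)\le T$. Indeed,~\eqref{eq:Pv} for the constant function $1$ gives $1=[P1](z)\le L\|\phi(z)\|=L\sigma_0(z)$. Then~\eqref{eq:det} with $n=0$ gives $T/(\rho L^2)\le e^{2\gamma}-1\le4\gamma$. Since $\beta\ge L$, we conclude that $T\le2X$.\qed

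\end{document}
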